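# The Fokker–Planck Residual along the Reverse SDE Controls the ODE–SDE Gap Exactly When $p>3/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model with a learned log-density $u$ can be sampled by a reverse SDE or by a probability-flow ODE. We ask when the log–Fokker–Planck residual $r$ of $u$, observed only along the model's own trajectories, forces the two outputs to agree.

We work in continuous time, with a linear forward process whose noise clock is convex, as in the usual variance-exploding and variance-preserving schedules. The function $u$ is smooth and satisfies qualitative growth conditions, and both samplers start from the probability density $e^{u(\cdot,T)}$. For every $p>3/2$ we prove

$$\mathrm{TV}\big(\mu_0^{\rm ODE},\mu_0^{\rm SDE}\big)\le C_p\Big(T^{p-1}\int_0^T \mathbb E_{\mu_t^{\rm SDE}}|r|^p\,dt\Big)^{1/p}.$$

The constant depends on $p$ alone. It involves no dimension, Lipschitz constant, functional inequality or normalizing constant. The same residual bounds the distance from the SDE sampler to the exact reversal of the noising of its own output. If the target proportional to $e^{u(\cdot,0)}$ satisfies a Cheeger inequality, the residual also bounds the sampling error.

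Both the rate and the range of $p$ are optimal. For $1\le p\le 3/2$, already in dimension one, the residual can tend to zero while the gap is asymptotically at least $1-2/T$. In the same example the on-policy log-variance loss and the $L^2$ residual along the ODE also tend to zero.

## 1 Introduction

With an exact score, the reverse SDE and the probability-flow ODE of a diffusion model have the same marginals [1]. With a learned score they define different generative models. Girsanov's theorem bounds the error of the SDE by the score-matching loss [2, 3]. Total variation guarantees for the ODE use further information, such as Jacobian or divergence errors relative to the unknown true score [4, 5], or derivative bounds on the network [6]. A quantity that depends only on the model, and that transfers guarantees from the SDE to the ODE, would remove this need.

**Residuals and the ODE–SDE gap.** The natural candidate is the Fokker–Planck residual, used as a regularizer by Lai et al. [7]. Deveney et al. [8] bound the Wasserstein gap by such a residual on a bounded domain. Related estimates cover sampling from unnormalized densities [9] and conditional models [10]. The constants in these estimates depend on the regularity of the learned model. When the residual is integrated against Lebesgue measure, stability of Hamilton–Jacobi–Bellman equations can even require an exponent $p$ proportional to the dimension [11].

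**An on-policy viewpoint.** He, Jain and Zhang [12] propose to integrate the residual against the law of a sampler, and they seek constants independent of the dimension. They treat Euler schemes, use the law of the ODE, and assume dissipativity and uniform bounds on scores and Hessians. Their question is our starting point. We do not use their bound: the noise terms in their (7.3) sum to order $dg^2T$, rather than the order $dg^2Th_{\max}$ stated in their (7.4).

The closest on-policy estimate that we know is due to Albergo and Vanden-Eijnden [13]. They bound the Kullback–Leibler error of a sampler by its own residual, provided that the true free energy, or a bound on the error in it, is available. We assume no such information, and we use the residual along one sampler to control a different sampler.

**Technical challenges.** The residual acts as a rate of creation or killing of mass. A model can have a very large killing rate in some region, and its score then repels both samplers from that region. The region behaves like a wall. Neither sampler sees much of the residual, but the two respond to the wall differently.

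The stochastic sampler does penetrate a wall slightly. For a flat wall of height $\lambda$, scaling suggests an expected time of order $\lambda^{-3/2}$ inside it, hence an $L^p$ cost of order $\lambda^{p-3/2}$. The main task is to prove that, for $p>3/2$, no arrangement of walls in any dimension escapes detection. A second task is to control the ODE, whose law may be concentrated where the SDE has very little mass.

**Approach and proof structure.** We first prove a dichotomy for killed Brownian motion. If surviving paths see a small killing rate in $L^p$, then the survival probability is near zero or near one. The proof uses Gaussian isoperimetry on path space. Applying the dichotomy to Brownian bridges at all time scales, we construct a cutoff $G$ such that $Ge^u$ nearly solves the evolution equation of every sampler. An $L^1$ contraction then compares the samplers.

**Main result.** Under Assumption 3.1, which has no quantitative regularity condition, the $L^p$ residual along the SDE bounds the continuous-time total variation gap linearly when $p>3/2$ (Theorem 4.1). For $1\le p\le3/2$ there is no uniform bound that vanishes with the residual (Theorem 4.2).

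**Implications.** In this setting the usual squared residual is a valid certificate when its collocation points come from the stochastic sampler. Together with score matching, it gives a dimension-free guarantee for the ODE with no Jacobian error term. The choice of loss matters: without regularity bounds, neither collocation along the ODE nor squaring the residual after integrating it in time gives a certificate.

## 2 Setup

### 2.1 Forward process and reverse samplers

Let $\beta$ and $g>0$ be smooth functions on $[0,T]$. The forward process on $\mathbb R^d$ is

$$dX_t=\beta(t)X_t\,dt+g(t)\,dW_t. \tag{2.1}$$

Its scale and noise clock are

$$\alpha(t)=\exp\int_0^t\beta,\qquad \sigma(t)=\int_0^t g^2/\alpha^2.$$

Given a learned log-density $u$, put $q_t=e^{u(\cdot,t)}$. For $\eta\ge0$, consider the sampler

$$dX_t=\Big[\beta X_t-\tfrac{1+\eta^2}{2}g^2\nabla u(X_t,t)\Big]dt+\eta g\,d\bar W_t,\qquad X_T\sim q_T, \tag{2.2}$$

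run from $T$ down to $0$. Its marginals are $\mu_t^\eta$. We write $\mu_t^{\rm ODE}$ for $\eta=0$ and $\mu_t^{\rm SDE}$ for $\eta=1$. The path law for $\eta=1$ is $\mathbf P$. Measures are identified with their densities.

### 2.2 The residual

Define

$$r=\partial_tu+d\,\beta+\beta x\cdot\nabla u-\tfrac{g^2}{2}\big(\Delta u+|\nabla u|^2\big). \tag{2.3}$$

Thus $r\equiv0$ exactly when $q$ solves the Fokker–Planck equation of (2.1). The residual energy is

$$R_p(u)=T^{p-1}\int_0^T\!\!\int|r|^p\,d\mu_t^{\rm SDE}\,dt. \tag{2.4}$$

## 3 Standing assumptions

**Assumption 3.1.** *The clock $\sigma$ is convex. The function $u$ is smooth on $\mathbb R^d\times[0,T]$, and $\int q_T=1$. Uniformly in $t$, $\nabla u$ has at most linear growth and $r$ has at most polynomial growth.*

The growth constants never enter our bounds. For $t<T$, the function $q_t$ need not be normalized or integrable. Convexity holds whenever $\beta\le0$ and $g$ is nondecreasing. Any other schedule satisfies it after a change of time, which reweights (2.4).

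We use the following known facts. Let $Z$ be standard Gaussian in $\mathbb R^d$, and let $P_\tau f(x)=\mathbb Ef(x+\sqrt\tau Z)$.

**Lemma 3.2 (Gaussian inequalities).** *All constants below are independent of $d$.*

(a) *If $0\le f\le1$ and $0<\varepsilon<1$, then*
$$|\nabla P_\tau f|\le\tau^{-1/2},\qquad \|\nabla^2P_\tau f\|_{\rm HS}\le\sqrt2/\tau,\qquad |\nabla P_\tau f|\le C_\varepsilon\tau^{-1/2}(P_\tau f)^{1-\varepsilon}.$$

(b) *(Maurey–Pisier [14].) A Wiener functional $\chi\in\mathbb D^{1,2}$ satisfies $\mathbb E|\chi-\mathbb E\chi|\le\sqrt{\pi/2}\,\mathbb E|D\chi|$, where $|D\chi|$ is the Cameron–Martin norm of its derivative.*

(c) *(Reverse hypercontractivity [15].) Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le2^{-1/2}$. For $f,h\ge0$,*
$$\mathbb E f(Z)h(Z')\ge\big(\mathbb Ef(Z)^{1/4}\big)^4\big(\mathbb Eh(Z')^{1/4}\big)^4.$$

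(d) *(Meyer's inequality [16, §1.5].) For a smooth vector field $\xi$, with norms in $L^4$ of the standard Gaussian measure,*
$$\|\nabla\cdot\xi-z\cdot\xi\|_4\le C\big(\|\xi\|_4+\big\|\,\|\nabla\xi\|_{\rm HS}\big\|_4\big).$$

Part (a) follows from Hölder's inequality, after testing the formulas
$$\nabla P_\tau f=\tau^{-1/2}\mathbb E[f(x+\sqrt\tau Z)Z],\qquad \nabla^2P_\tau f=\tau^{-1}\mathbb E[f(x+\sqrt\tau Z)(ZZ^\top-I)]$$
against a unit vector and a matrix of unit Hilbert–Schmidt norm.

## 4 Main results

**Theorem 4.1 (The residual along the SDE is a certificate).** *Let Assumption 3.1 hold, let $p>3/2$, and put $\delta=R_p(u)$. There is a constant $C_p$, depending only on $p$, with the following properties.*

(i) *For all $t\in[0,T]$ and $\eta\ge0$,*
$$\mathrm{TV}(\mu_t^\eta,\mu_t^{\rm SDE})\le C_p(1+\eta^2)\,\delta^{1/p}.$$

(ii) *If $\mathbf Q$ is the path law of (2.1) started from $\mu_0^{\rm SDE}$, then*
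$$\mathrm{TV}(\mathbf P,\mathbf Q)\le C_p\,\delta^{1/p}.$$

(iii) *Suppose that $q_0$ is integrable and that $\mu^*=q_0/\int q_0$ satisfies the Cheeger inequality $\int|f-\int f\,d\mu^*|\,d\mu^*\le\Lambda\int|\nabla f|\,d\mu^*$ for bounded smooth $f$. Then*
$$\mathrm{TV}(\mu_0^\eta,\mu^*)\le C_p\Big((1+\eta^2)\,\delta^{1/p}+\frac{\Lambda\,\delta}{g(0)\sqrt T}\Big).$$

**Theorem 4.2 (Sharpness).** *Let $d=1$, $\beta=-1$, $g^2=2$ and $T>2$. There are models $u^\varepsilon$ satisfying Assumption 3.1 for which*
$$\liminf_{\varepsilon\to0}\mathrm{TV}(\mu_0^{\rm ODE},\mu_0^{\rm SDE})\ge1-2/T,$$
*while each of the following tends to zero:*

(a) *$R_p(u^\varepsilon)$, for every $1\le p\le3/2$;*

(b) *$\mathbb E_{\mathbf P}\big|\int_0^Tr(X_t,t)\,dt\big|^k$, for every $k\ge1$;*

(c) *$\int_0^T\int r^2\,d\mu_t^{\rm ODE}\,dt$.*

*Moreover, the power $1/p$ in Theorem 4.1(i) cannot be increased.*

By (5.1) below, $-\int r\,dt$ is the log importance weight of a trajectory. Hence (b) covers the log-variance loss [17] evaluated along the sampler.

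**Corollary 4.3 (The ODE without Jacobian error).** *Under the hypotheses of Theorem 4.1, let $\mu_t^{\rm data}$ be the marginals of (2.1) for a data law with finite second moment. Put*
$$J=\mathrm{KL}(\mu_T^{\rm data}\|q_T)+\frac12\int_0^Tg^2\,\mathbb E_{\mu_t^{\rm data}}|\nabla u-\nabla\log\mu_t^{\rm data}|^2\,dt.$$
*Then $\mathrm{TV}(\mu_0^{\rm ODE},\mu_0^{\rm data})\le\sqrt{J/2}+C_pR_p(u)^{1/p}$.*

*Proof.* The Girsanov bound [2, 3] gives $\mathrm{KL}(\mu_0^{\rm data}\|\mu_0^{\rm SDE})\le J$. Apply Pinsker's inequality and Theorem 4.1(i). □

**Remark 4.4 (Normalization and scope).** Adding to $u$ a smooth function of $t$ that vanishes at $T$ changes no sampler. For $p=2$ we may therefore take $\delta=T\int_0^T\mathrm{Var}_{\mu_t^{\rm SDE}}(r)\,dt$. Starting both samplers from another law $\nu$ adds at most $2\,\mathrm{TV}(\nu,q_T)$ to (i), with $\delta$ still defined by (2.4). Time discretization and Monte Carlo estimation of $\delta$ are separate errors, which we do not bound. We also do not treat nonlinear forward drifts or scores that are not gradients.

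## 5 Proof outline

From here until the appendix, $C$ denotes a constant depending only on $p$, and time is the first argument of all functions.

The substitution $x\mapsto x/\alpha(t)$ and a linear change of time preserve total variation and $R_p$. We may thus assume that $T=1$ and that the forward process is $B_t=B_0+W_{\sigma(t)}$. Then
$$\partial_tq=\tfrac{\sigma'}2\Delta q+rq,$$
and the new $\sigma'(0)$ equals the original $Tg(0)^2$. Let $\mathbf W$ be the law of $B$ with Lebesgue initial measure, and let $\mathbb E_{s,y}$ denote expectation given $B_s=y$.

**Lemma 5.1 (Feynman–Kac representation).** *We have*
$$d\mathbf P=q_0(B_0)\,e^{\int_0^1r}\,d\mathbf W,\qquad q_t(x)=\mathbf W\big[q_0(B_0)e^{\int_0^tr}\,\big|\,B_t=x\big]. \tag{5.1}$$

*Proof.* This is standard; compare [13, 18]. Given $B_t=x$, the reversed path under $\mathbf W$ is a time-changed Brownian motion. The reverse SDE adds the drift $\sigma'\nabla u$. This drift has linear growth, so its Girsanov density has mean one. By Itô's formula the density equals $q_0(B_0)e^{\int_0^tr}/q_t(x)$. Both identities follow. □

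Let $V=\max(-r,0)$. Beyond time $1$, extend $V$ by zero and extend $\sigma$ affinely with slope $\sigma'(1)$. Define the accumulated killing and the survival probability by
$$F_{s,t}=\int_s^tV(v,B_v)\,dv,\qquad S(t,x)=\mathbb E_{t,x}e^{-F_{t,1}}.$$
Since $r\ge-V$, Lemma 5.1 gives
$$q_t\,S(t,\cdot)\le\mu_t^{\rm SDE},\qquad q_0(B_0)e^{-F_{0,1}}\,\mathbf W\le\mathbf P. \tag{5.2}$$

The proof has three steps.

1. **Dichotomy.** Bound the killing probability by the killing rate seen by surviving paths.
2. **Cutoff.** Construct $G$, supported where $S>7/8$, with derivatives that are small in $L^1(q)$.
3. **Comparison.** Show that every sampler stays close to $qG$.

## 6 Step I: A dichotomy for killed Brownian motion

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$.

### 6.1 The dichotomy

**Proposition 6.1.** *Let $p>3/2$. Let $\sigma:[0,1)\to[0,\infty)$ be convex and strictly increasing with $\sigma(0)=0$, and let $B_t=y+W_{\sigma(t)}$. Let $V\ge0$ be Borel with $\mathbb E\int_0^1V(t,B_t)^p\,dt<\infty$. Put*
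$$F=\int_0^1V(t,B_t)\,dt,\qquad m=\mathbb Ee^{-F},\qquad c=\mathbb E\Big[e^{-F}\int_0^1V(t,B_t)^p\,dt\Big].$$
*Then $m(1-m)\le Cc^\kappa$, where $\kappa>0$ depends only on $p$.*

*Proof.* By dominated convergence we may assume that $V$ is bounded. We may also assume $0<c\le1$. Set
$$\varepsilon=\min\{\tfrac1{10},\tfrac16(p-\tfrac32)\},\qquad\lambda_j=2^j,\qquad\theta_j=\lambda_j^{-\varepsilon},\qquad h_j=\theta_j^2/\lambda_j.$$
Let $n$ be any integer large enough that $\Theta:=\sum_{j\ge n}\theta_j\le\varepsilon$. Split $V$ into $V_n=V1_{\{V\le\lambda_n\}}$ and $V_j=V1_{\{\lambda_{j-1}<V\le\lambda_j\}}$ for $j>n$. Only finitely many pieces are nonzero. With $(\mathcal F_t)$ the filtration of $B$, put
$$F_j=\int_0^1V_j(t,B_t)\,dt,\qquad\widetilde F_j=\int_0^1\mathbb E\big[V_j(t,B_t)\,\big|\,\mathcal F_{(t-h_j)_+}\big]dt,\qquad e_j=\mathbb E[e^{-F}F_j].$$
Then $e_n\le c^{1/p}$, and $e_j\le C\lambda_j^{1-p}c$ for $j>n$.

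*Comparing $F_j$ and $\widetilde F_j$.* We claim that
$$\mathbb E\,e^{(F_j-2\widetilde F_j)/\theta_j^2}\le1,\qquad\mathbb E\,e^{(\widetilde F_j/2-F_j)/\theta_j^2}\le1. \tag{6.1}$$
Fix $t_0\in[0,h_j)$ and consider the times $t_i=t_0+ih_j<1$. Let $Y_i=V_j(t_i,B_{t_i})/\lambda_j\in[0,1]$, and let $\bar Y_i$ be its mean given $\mathcal F_{(t_i-h_j)_+}$. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Successive conditioning therefore gives
$$\mathbb Ee^{\sum_i(Y_i-2\bar Y_i)}\le1,\qquad \mathbb Ee^{\sum_i(\bar Y_i/2-Y_i)}\le1.$$
The averages of $\sum Y_i$ and $\sum\bar Y_i$ over $t_0$ are $F_j/\theta_j^2$ and $\widetilde F_j/\theta_j^2$. Jensen's inequality proves (6.1).

Define the events
$$A=\{\widetilde F_k\le2\theta_k\text{ for all }k\ge n\},\qquad A_j=A\cap\{\widetilde F_j\ge\theta_j\}.$$
The weights $\theta_j^2/\Theta$ sum to at most one. By (6.1) and convexity, $\mathbb E\exp\big(\sum_j(F_j-2\widetilde F_j)/\Theta\big)\le1$. This and the second bound in (6.1) yield
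$$\mathbb E\big[1_Ae^{F/\Theta}\big]\le e^4,\qquad\mathbb P\big(\widetilde F_j\ge\theta_j,\ F_j\le\theta_j/4\big)\le e^{-1/(4\theta_j)}\le C\lambda_j^{-1}. \tag{6.2}$$
In particular, $\mathbb P(A,\ e^{-F}<\theta_j)\le e^4\theta_j^{1/\Theta}\le e^4\lambda_j^{-1}$. So $e^{-F}F_j\ge\theta_j^2/4$ on $A_j$, outside an event of probability at most $C\lambda_j^{-1}$. Hence
$$\mathbb P(A_j)\le C\big(\lambda_j^{-1}+\lambda_j^{2\varepsilon}e_j\big).$$
Because $3/2+5\varepsilon<p$, summation gives
$$\sum_{j\ge n}\lambda_j^{1/2+3\varepsilon}\,\mathbb P(A_j)\le C\omega,\qquad\omega:=\lambda_n^{-\varepsilon}+\lambda_nc^{1/p}. \tag{6.3}$$

*Isoperimetry.* For $t>h_j$, the integrand of $\widetilde F_j$ is $P_\tau V_j(t,\cdot)(B_{t-h_j})$ with $\tau=\sigma(t)-\sigma(t-h_j)$. Convexity gives $\tau\ge h_j\,\sigma(t-h_j)$. For $t\le h_j$ the integrand is deterministic. Since $|Df(B_s)|=\sqrt{\sigma(s)}\,|\nabla f(B_s)|$, Lemma 3.2(a) and Jensen's inequality give
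$$|D\widetilde F_j|\le Ch_j^{-1/2}\lambda_j^\varepsilon\,\widetilde F_j^{\,1-\varepsilon}.$$
Consider
$$\chi=\prod_{j\ge n}\Big(1-\phi\big(\widetilde F_j/(2\theta_j)\big)\Big).$$
It vanishes off $A$, and $\{0<\chi<1\}\subset\bigcup_jA_j$. Also $|D\chi|\le C\sum_j\lambda_j^{1/2+3\varepsilon}1_{A_j}$. With $\bar\chi=\mathbb E\chi$, Lemma 3.2(b) and (6.3) give
$$\bar\chi(1-\bar\chi)=\mathrm{Var}\,\chi+\mathbb E[\chi(1-\chi)]\le C\omega. \tag{6.4}$$

*Comparing $\bar\chi$ and $m$.* The first bound in (6.2) gives
$$1-m\le1-\bar\chi+\mathbb E[1_AF]\le1-\bar\chi+e^4\Theta.$$
If $\chi<1$, then $\widetilde F_j\ge\theta_j$ for some $j$. The second bound in (6.2) therefore gives
$$m\le\bar\chi+\sum_{j\ge n}\big(C\lambda_j^{-1}+4e_j/\theta_j\big)\le\bar\chi+C\omega.$$
Thus $|m-\bar\chi|\le C\omega$, and (6.4) implies $m(1-m)\le C\omega$. For small $c$, choose $\lambda_n$ within a factor two of $c^{-1/(2p)}$. This proves the claim with $\kappa=\varepsilon/(2p)$. For $c$ bounded away from zero the claim is trivial. □

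### 6.2 Killing over a short time

We return to the setting of Section 5. The residual energy only sees paths that survive until time $1$, so the short-time estimate must keep the full weight $e^{-F_{t,1}}$. Conditioning on a later position achieves this.

**Proposition 6.2.** *If $S(t,x)\ge7/8$ and $\ell>0$, then*
$$K:=\mathbb E_{t,x}\big[1-e^{-F_{t,t+\ell}}\big]\le C\,c_\ell^{\kappa/4},\qquad c_\ell:=\ell^{p-1}\,\mathbb E_{t,x}\Big[e^{-F_{t,1}}\int_t^{t+2\ell}V^p\Big].$$

*Proof.* Assume $t<1$ and $c_\ell\le1$. If $t+2\ell\ge1$, rescale $[t,1]$ to unit length. Proposition 6.1 then gives $K\le1-S(t,x)\le Cc_\ell^\kappa$.

Otherwise condition on $Y=B_{t+2\ell}$, and put
$$m(Y)=\mathbb E_{t,x}\big[e^{-F_{t,t+2\ell}}\,\big|\,Y\big],\qquad c(Y)=(2\ell)^{p-1}\,\mathbb E_{t,x}\Big[e^{-F_{t,t+2\ell}}\int_t^{t+2\ell}V^p\,\Big|\,Y\Big].$$
Let $\tau(v)=\sigma(t+2\ell v)-\sigma(t)$ and $L=\tau(1)$. The bridge from $x$ to $Y$ can be written as
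$$x+\tfrac{\tau}{L}(Y-x)+\big(1-\tfrac\tau L\big)W_{L\tau/(L-\tau)}.$$
The clock $L\tau/(L-\tau)$ is convex on $[0,1)$. After absorbing the affine map into $V$, Proposition 6.1 gives $m(Y)(1-m(Y))\le Cc(Y)^\kappa$.

Write $S'=S(t+2\ell,Y)$. The Markov property gives $\mathbb E[m(Y)S']\ge7/8$ and $\mathbb E[c(Y)S']=2^{p-1}c_\ell$. By Markov's inequality there is a set $H$, with $\mathbb P(Y\in H)\ge1/2$, on which
$$m(Y)S'\ge\tfrac12,\qquad c(Y)S'\le2^{p+1}c_\ell.$$
On $H$ both $m(Y)$ and $S'$ are at least $1/2$, so $1-m(Y)\le Cc_\ell^\kappa$.

Let $f(B_{t+\ell})=\mathbb E_{t,x}[1-e^{-F_{t,t+\ell}}\mid B_{t+\ell}]$. By the Markov property,
$$\mathbb E[f(B_{t+\ell})1_H(Y)]\le\mathbb E[(1-m(Y))1_H(Y)]\le Cc_\ell^\kappa.$$
Convexity of $\sigma$ shows that $B_{t+\ell}$ and $Y$ have correlation at most $2^{-1/2}$. By Lemma 3.2(c) and $f^{1/4}\ge f$, the left side is at least $K^4/16$. □

## 7 Step II: A cutoff with small derivatives

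### 7.1 Construction

Let $\ell_j=2^{-j}$ for $j\ge1$. Fix a smooth probability density $\zeta$ supported in $[1/2,1]$, and define
$$\psi_j(t,x)=\int\frac1{\ell_j}\,\zeta\Big(\frac{s-t}{\ell_j}\Big)\,\mathbb E_{t,x}\big[1-e^{-F_{s,s+2\ell_j}}\big]\,ds.$$
Each window $[s,s+2\ell_j]$ contains $[t+\ell_j,t+2\ell_j]$ and lies in $[t,t+3\ell_j]$. Therefore
$$1-S\le\sum_j\psi_j,\qquad\psi_j(t,x)\le\mathbb E_{t,x}\big[1-e^{-F_{t,t+3\ell_j}}\big]. \tag{7.1}$$

Put $\mathcal D=\partial_t+\frac{\sigma'}2\Delta$ and $\tau_j(t)=\sigma(t+\ell_j/2)-\sigma(t)$. Convexity gives $\tau_j(t)\ge\sigma'(t)\ell_j/2$. The expectation defining $\psi_j$ has the form $P_{\sigma(s)-\sigma(t)}f_s(x)$ with $0\le f_s\le1$, and $\mathcal D$ annihilates it. By Lemma 3.2(a),
$$|\mathcal D\psi_j|\le C/\ell_j,\qquad|\nabla\psi_j|\le\tau_j^{-1/2},\qquad\|\nabla^2\psi_j\|_{\rm HS}\le\sqrt2/\tau_j. \tag{7.2}$$

Define
$$U=\sum_{j\ge1}\phi(16j^2\psi_j),\qquad G=1-\phi(U).$$
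On compact sets $\psi_j=O(\ell_j)$, because $V$ has polynomial growth. So the sum is locally finite, and $G$ is $C^1$ in time and smooth in space. Also $G(1,\cdot)=1$.

The function $G$ and its derivatives vanish unless $U<1$. Where $U<1$, (7.1) gives
$$S\ge1-\sum_j\frac1{16j^2}>\frac78. \tag{7.3}$$

Let $E_j=\{S\ge7/8,\ \psi_j\ge1/(32j^2)\}$. Proposition 6.2 with $\ell=3\ell_j$ gives, for $N=8/\kappa$,
$$1_{E_j}(t,x)\le Cj^N\ell_j^{p-1}\,\mathbb E_{t,x}\Big[e^{-F_{t,1}}\int_t^{t+6\ell_j}V^p\Big]. \tag{7.4}$$
We now apply the chain rule, (7.2), and $(\sum_jb_j)^2\le C\sum_jj^2b_j^2$. For every positive $C^1$ function $k$,
$$k|\mathcal DG|\le C\sum_jj^6\,1_{E_j}\frac k{\ell_j},\qquad\sigma'|\nabla\cdot(k\nabla G)|\le C\sum_jj^6\,1_{E_j}\Big(\frac k{\ell_j}+\sigma'|\nabla\cdot(k\nabla\psi_j)|\Big). \tag{7.5}$$

### 7.2 The estimate for one source

Let $k_t^{s,y}$ be the density at time $t$ of $B$, started from $(s,y)$ and killed at rate $V$. It is a classical solution for $s<t<1$, since $V$ is locally Lipschitz there. Put
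$$c(s,y)=\mathbb E_{s,y}\Big[e^{-F_{s,1}}\int_s^1V^p\Big]=\int_s^1\!\!\int V^p\,k_t^{s,y}\,S\,dx\,dt.$$

**Proposition 7.1.** *Let $s<1$ and $m:=S(s,y)\ge7/8$. With $k=k^{s,y}$ and $c=c(s,y)$,*
$$1-m+\int_s^1\!\!\int\Big(k|\mathcal DG|+\sigma'|\nabla\cdot(k\nabla G)|\Big)\le C(c^{1/p}+c).$$

*Proof.* Let $b_j(t)=\int1_{E_j}k_t\,dx$. By (7.4) and the Markov property,
$$b_j(t)\le Cj^N\ell_j^{p-1}\int_t^{t+6\ell_j}\!\!\int V^pkS.$$
Partition $[s,1]$ into intervals $I$ of length $\ell_j/2$, the last possibly shorter. There are at most $3/\ell_j$ of them, and bounded overlap gives
$$\int_s^1b_j\le Cj^N\ell_j^p\,c,\qquad\sum_I\sup_Ib_j\le Cj^N\ell_j^{p-1}c. \tag{7.6}$$
The terms $k/\ell_j$ in (7.5) thus contribute at most $Cc$. In particular, $\iint k|\mathcal DG|\le Cc$.

*Survival.* By (7.4), $1-G(s,y)\le\sum_j1_{E_j}(s,y)\le Cc$. Itô's formula gives
$$m-G(s,y)=\iint k\,(\mathcal DG-VG).$$
By (7.3) we have $G\le\frac87S$, so Hölder's inequality gives $\iint kVG\le Cc^{1/p}$. Hence
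$$1-m\le C(c^{1/p}+c). \tag{7.7}$$

*The divergence terms.* Let $\tau(t)=\sigma(t)-\sigma(s)$, and let $\gamma_t$ be the density of $N(y,\tau(t) I)$. Write $k=a\gamma$, where
$$a(t,x)=\mathbb E_{s,y}[e^{-F_{s,t}}\mid B_t=x]\in(0,1].$$
Then
$$\nabla\cdot(k\nabla\psi_j)=k\,\Xi_j+\gamma\,\nabla a\cdot\nabla\psi_j,\qquad\Xi_j:=\Delta\psi_j-\frac{x-y}\tau\cdot\nabla\psi_j. \tag{7.8}$$

For the first term, Lemma 3.2(d) and (7.2) give
$$\|\Xi_j\|_{L^4(\gamma_t)}\le C\big(\tau_j^{-1}+(\tau\tau_j)^{-1/2}\big).$$
On an interval $I=[t_0,t_1]$ of the partition, $\tau(t)\ge\sigma(t)-\sigma(t_0)$ and $\tau_j(t)\ge\sigma(t_1)-\sigma(t)$. Consequently $\int_I\sigma'(\tau\tau_j)^{-1/2}\le\pi$. Also $\int_I\sigma'/\tau_j\le1$. Using $a\le1$, Hölder's inequality twice, and (7.6), we obtain
$$\iint_{E_j}\sigma'k\,|\Xi_j|\le C\sum_I\big(\sup_Ib_j\big)^{3/4}\le Cj^N\ell_j^{3p/4-1}c^{3/4}. \tag{7.9}$$

For the second term, consider
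$$M_t=a(t,B_t)\,e^{-F_{t,1}}=\mathbb E_{s,y}\big[e^{-F_{s,1}}\,\big|\,B_v,\ v\ge t\big].$$
Run backward from time $1$, this is a continuous martingale in $(0,1]$ with mean $m$. Its quadratic variation has rate $\sigma'|\nabla a|^2e^{-2F_{t,1}}$. Apply Itô's formula to $M\log M$, with localization. Since $M\log M\le0$, Jensen's inequality gives
$$\frac12\iint\sigma'\gamma\,S\,\frac{|\nabla a|^2}a\le-\mathbb E[M_1\log M_1]\le-m\log m\le1-m.$$
On $E_j$ we have $S\ge7/8$. Cauchy–Schwarz, (7.2) and (7.6) now give
$$\iint_{E_j}\sigma'\gamma\,|\nabla a||\nabla\psi_j|\le Cj^N\ell_j^{(p-1)/2}\sqrt{(1-m)c}. \tag{7.10}$$

The powers of $\ell_j$ in (7.9) and (7.10) are positive, so both bounds can be summed against $j^6$. By (7.7), both $c^{3/4}$ and $\sqrt{(1-m)c}$ are at most $C(c^{1/p}+c)$. □

### 7.3 From one source to the model

The mass of $q$ may be huge or infinite. The next argument is a balayage: on the support of $G$, it represents $q$ by sources of total mass at most $8/7$.

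**Proposition 7.2.** *We have*
$$\int_0^1\!\!\int\Big(q|\mathcal DG|+\sigma'|\nabla\cdot(q\nabla G)|\Big)\le C(\delta^{1/p}+\delta).$$

*Proof.* Let $r_+=r+V$. Along every path,
$$e^{\int_0^tr}=e^{-F_{0,t}}+\int_0^tr_+(s,B_s)\,e^{\int_0^sr}e^{-F_{s,t}}\,ds.$$
By (5.1) it follows that
$$q_t=\int_{s<t}k_t^{s,y}\,d\nu_0(s,y),$$
where $\nu_0$ is the sum of $q_0(y)\,dy$ placed at time $0$ and $r_+q\,ds\,dy$. Integrating at $t=1$ gives $\int S\,d\nu_0=1$.

Start the killed process from $\nu_0$, and stop it at the first time $\vartheta$ at which $S(\vartheta,B_\vartheta)\ge7/8$. Since $S$ is continuous and $S(1,\cdot)=1$, we have $\vartheta<1$. Let $\nu$ be the measure of $(\vartheta,B_\vartheta)$ on paths not yet killed. The strong Markov property gives $\int S\,d\nu=1$. As $\nu$ is carried by $\{S\ge7/8\}$, its mass is at most $8/7$.

The function $\tilde q_t=\int_{s<t}k_t^{s,y}\,d\nu$ is the contribution to $q_t$ of the paths with $\vartheta<t$. Thus $\tilde q\le q$, with equality almost everywhere on $\{S>7/8\}$. By (5.2),
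$$\int c\,d\nu=\iint V^p\,\tilde q\,S\le\delta.$$
By (7.3), $q\nabla G=\tilde q\nabla G$ and $q\,\mathcal DG=\tilde q\,\mathcal DG$. Integrate Proposition 7.1 against $\nu$ and apply Hölder's inequality. The resulting integrals are finite, which justifies passing the divergence under the integral in the sense of distributions. □

## 8 Step III: Comparison of the samplers

We now prove Theorem 4.1. We may assume $\delta\le1$. Put $\rho=qG$. Then $\rho_1=q_1$, and (5.2) and (7.3) give $\rho_t\le\frac87\mu_t^{\rm SDE}$.

*Proof of (i).* The density $\mu^\eta$ solves $\mathcal L_\eta\mu^\eta=0$ with terminal value $q_1$, where
$$\mathcal L_\eta w=\partial_tw-\tfrac{\sigma'}2\nabla\cdot(w\nabla u)+\tfrac{\eta^2\sigma'}2\nabla\cdot\big(q\nabla(w/q)\big).$$
Using $\partial_tq=\frac{\sigma'}2\Delta q+rq$, we compute
$$\mathcal L_\eta\rho=r\rho+q\,\mathcal DG+\tfrac{(\eta^2-1)\sigma'}2\nabla\cdot(q\nabla G).$$
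The first term has $L^1$ norm at most $\frac87\delta^{1/p}$. Proposition 7.2 bounds the other two.

In reverse time this Fokker–Planck evolution is an $L^1$ contraction, including when $\eta=0$. To see this, apply Kato's inequality to $|\rho-\mu^\eta|$ and test against a cutoff at radius $R$. The cutoff errors vanish as $R\to\infty$, because the drift has linear growth and both densities are bounded in $L^1$. Hence
$$\sup_t\|\rho_t-\mu_t^\eta\|_1\le\iint|\mathcal L_\eta\rho|\le C(1+\eta^2)\,\delta^{1/p}. \tag{8.1}$$
Apply (8.1) to the given $\eta$ and to $\eta=1$. □

*Proof of (ii).* Let $\mathbf M=\rho_0(B_0)e^{-F_{0,1}}\mathbf W$. By (5.2), $\mathbf M\le\mathbf P$ and
$$\int q_0(y)\,c(0,y)\,dy\le\delta. \tag{8.2}$$
Also $\mathbf M\le\rho_0(B_0)\mathbf W$. By (7.3), (7.7) and (8.2), the difference between these last two measures has mass
$$\int\rho_0\,(1-S(0,\cdot))\le C\delta^{1/p}.$$
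By (8.1), $\rho_0(B_0)\mathbf W$ is within $C\delta^{1/p}$ of $\mathbf Q$. So $\mathbf M$ is within $C\delta^{1/p}$ of $\mathbf Q$, and its mass is at least $1-C\delta^{1/p}$. Since $\mathbf M\le\mathbf P$, it is also within $C\delta^{1/p}$ of $\mathbf P$. □

*Proof of (iii).* Let $G_0=G(0,\cdot)$. By (7.2), (7.4) and (8.2),
$$\int q_0|\nabla G_0|\le\frac{C\delta}{\sqrt{\sigma'(0)}}\sum_jj^{N+2}\ell_j^{\,p-3/2}\le\frac{C\delta}{\sqrt{\sigma'(0)}}.$$
Apply the Cheeger inequality to $G_0$ and multiply by $\int q_0$. This gives
$$\Big\|\rho_0-\Big(\int\rho_0\Big)\mu^*\Big\|_1\le\Lambda\int q_0|\nabla G_0|.$$
Combine this with (8.1), which also gives $|\int\rho_0-1|\le C\delta^{1/p}$, and recall that $\sigma'(0)=Tg(0)^2$. □

## A Proof of Theorem 4.2

Notation in this appendix is local, and constants may depend on $T$. The example is a smoothed absorbing wall at the origin, together with a weak inverse-square killing rate. The latter spreads the wall over many scales, which allows the example to reach the endpoint $p=3/2$.

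**The model.** Let $\varepsilon$ be small enough that $a=(\log(1/\varepsilon))^{-1/2}\le1/2$. Both $a$ and $\varepsilon^a$ tend to zero. With $z=x/\varepsilon$ and $\gamma$ the standard Gaussian density, put
$$\varsigma(z)=\log(1+e^z),\qquad h(x)=\varepsilon\varsigma(z),\qquad b=h^{1+a},\qquad q_t=e^{(1+a)(T-t)}\frac{b\gamma}{\int b\gamma}.$$
Then $\int b\gamma\to(2\pi)^{-1/2}$. Moreover $q_T\to x_+e^{-x^2/2}$ in $L^1$, and its second moment tends to $2$. With $L=\partial_x^2-x\partial_x$, the residual is $r=-V$, where
$$V=1+a+\frac{Lb}b=(1+a)\Big[\frac{\varsigma''}{\varepsilon^2\varsigma}+1-\frac{z\varsigma'}\varsigma+a\Big(\frac{h'}h\Big)^2\Big].$$

The function $\varsigma$ is convex and log-concave, and
$$z\varsigma'\le\varsigma,\qquad 1\le\varsigma/\varsigma'\le2(1+z_+).$$
For $z\le0$ we have $e^z/2\le\varsigma\le e^z$ and $e^z/4\le\varsigma''\le e^z$. For $z\ge0$ we have $1/2\le\varsigma'\le1$, $\varsigma''\le e^{-z}$ and $\varsigma-z\varsigma'\le(1+z)e^{-z}$. It follows that $\varepsilon^2V\ge1/4$ for $x\le0$, and that
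$$0\le V\le C(V_1+V_2),\qquad V_1=\varepsilon^{-2}(1+|z|)e^{-z_+},\qquad V_2=ah^{-2}1_{\{x>0\}}. \tag{A.1}$$
These bounds also verify Assumption 3.1.

**Proof of (a).** Since $r=-V$, Lemma 5.1 gives $\int_0^T\mu_t^{\rm SDE}\,dt\le Cb\gamma H$, where
$$H(x)=\mathbb E_x\int_0^Te^{-\int_0^tV(X_s)\,ds}\,dt$$
and $X$ is the forward process. Define
$$\Phi(b)=\int_0^b\frac{dv}{1+v^{(1-a)/(1+a)}},\qquad w=\Phi(b)+\varepsilon^2.$$
Using $Lb=(V-1-a)b$, we find
$$(V-L)w=V\big(\Phi(b)-b\Phi'(b)\big)+\varepsilon^2V+\frac{(1+a)h^{1+a}}{1+h^{1-a}}+\frac{(1-a^2)h'^2}{(1+h^{1-a})^2}.$$
All four terms are nonnegative, the first by concavity of $\Phi$. The second is at least $1/4$ if $x\le0$. The third is at least $1/2$ if $h\ge1$. The fourth is at least $3/64$ in the remaining case. So $(V-L)w\ge1/32$, and Itô's formula gives $H\le32w\le32(b+\varepsilon^2)$. Hence
$$R_{3/2}\le C\int\big(V_1^{3/2}+V_2^{3/2}\big)\,b\,(b+\varepsilon^2)\,\gamma\,dx.$$
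After the substitution $x=\varepsilon z$, the $V_1$ term is at most $C\varepsilon^{2a}$. For $x>0$ we have $\varepsilon^2\le Cb$ and $h'\ge1/2$. The $V_2$ term is therefore at most
$$Ca^{3/2}\Big(1+\int_0^1h^{2a-1}\,dh\Big)\le C\sqrt a.$$
Thus $R_{3/2}\to0$. Jensen's inequality covers $1\le p<3/2$.

**Proof of (b).** Let $F=\int_0^TV(X_t)\,dt$. By Lemma 5.1, $\mathbf P=e^{-F}\mathbf N$, where $\mathbf N$ is the forward path measure started from $q_0$. Its mass is at most $e^{2T}$. Since $F^ke^{-F}\le C_k(Fe^{-F})^{1/2}$, Cauchy–Schwarz gives
$$\mathbb E_{\mathbf P}F^k\le C_ke^TR_1^{1/2}\to0.$$

**Proof of (c).** In reverse time the ODE is $\dot y=b'(y)/b(y)>0$. Only trajectories that start below $y$ can cross $y$, and each crosses at most once. Log-concavity gives $\int_{-\infty}^yb\le b(y)^2/b'(y)$. Therefore
$$\int_0^T\mu_t^{\rm ODE}(y)\,dt\le\frac b{b'}\int_{-\infty}^yq_T\le Cb\,\Big(\frac h{h'}\Big)^2.$$
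Against this bound, $V_1^2$ integrates to at most $C\varepsilon^a$. On $\{h\le1\}$, $V_2^2$ integrates to at most $Ca^2\int_0^1h^{a-1}\,dh=Ca$. On $\{h>1\}$ we have $V_2\le a$, so this region contributes at most $Ta^2$. By (A.1), the $L^2$ residual along the ODE tends to zero.

**The gap.** For each $y_0>0$, $b'/b\to1/y$ uniformly on $[y_0,\infty)$. The ODE started from $y_0$ therefore ends near $\sqrt{y_0^2+2T}$. Hence $\mu_0^{\rm ODE}(x>\sqrt{2T})\to1$.

In reverse time $\tau$, the SDE has drift $-x+2b'/b$. Since $xb'/b\le1+a\le3/2$,
$$\frac d{d\tau}\mathbb EX^2\le-2\,\mathbb EX^2+8.$$
For small $\varepsilon$ this gives $\mathbb EX^2\le4$ at all times, so $\mu_0^{\rm SDE}(x>\sqrt{2T})\le2/T$. This proves the lower bound on the gap.

**The rate.** Take $T=1$ and $q_t=N(\varepsilon(1-t),1)$. Then $r=-\varepsilon t\,(x-\varepsilon(1-t))$, so $R_p^{1/p}$ is of order $\varepsilon$. In reverse time the ODE has drift $\varepsilon\tau$ and the SDE has drift $-x+2\varepsilon\tau$. Their outputs are $N(\varepsilon/2,1)$ and $N(2\varepsilon/e,1)$, whose total variation distance is also of order $\varepsilon$. □

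## References

[1] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[2] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

[3] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[4] G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.

[5] R. Li, Q. Di, Q. Gu. Unified convergence analysis for score-based diffusion models with deterministic samplers. arXiv:2410.14237.

[6] D. Z. Huang, J. Huang, Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730.

[7] C.-H. Lai, Y. Takida, N. Murata, T. Uesaka, Y. Mitsufuji, S. Ermon. FP-Diffusion: Improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. ICML, 2023.

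[8] T. Deveney, J. Stanczuk, L. M. Kreusser, C. Budd, C.-B. Schönlieb. Closing the ODE–SDE gap in score-based diffusion models through the Fokker–Planck equation. arXiv:2311.15996.

[9] Z. Shi, L. Yu, T. Xie, C. Zhang. Diffusion-PINN sampler. arXiv:2410.15336.

[10] L. Chen, S. Ghosh, T. Deveney, C. Budd, V. P. Namboodiri. A plug-in interpretation of conditioning in score-based diffusion models. arXiv:2608.19504.

[11] C. Wang, S. Li, D. He, L. Wang. Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? NeurIPS, 2022.

[12] Y. He, N. Jain, T. Zhang. Convergence analysis for score-based diffusion models under Fokker–Planck equation.

[13] M. S. Albergo, E. Vanden-Eijnden. NETS: A non-equilibrium transport sampler. arXiv:2410.02711.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

[15] C. Borell. Positivity improving operators and hypercontractivity. Math. Z. 180, 1982.

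[16] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[17] L. Richter, J. Berner. Improved sampling via learned diffusions. ICLR, 2024.

[18] C.-W. Huang, J. H. Lim, A. Courville. A variational perspective on diffusion-based generative models and score matching. NeurIPS, 2021.
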